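# Eliciting a Performance Metric Without Knowing Its Formula

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a user's performance metric be recovered from pairwise classifier comparisons when its functional form is unknown? Existing guarantees for metric elicitation fix the form in advance, for example as linear, linear-fractional or quadratic. We assume only that the metric is monotone, is Lipschitz, and is computed by some arithmetic formula of size $s$. Neither the formula nor its real constants are known.

We show that, for small $\epsilon$, the number of comparisons needed to recover every preference of margin $\epsilon$ is $\Theta(s^2\log(1/\epsilon))$. The procedure queries only a small sphere of feasible classifiers, yet its output is correct on the whole domain of the metric, so it transfers to other populations. The lower bound holds for binary classification, with a noiseless oracle and unrestricted queries. More generally, the cost is at most the number of unknowns times the degree of the metric, up to a logarithm, and the degree factor cannot be removed. We also show that the feedback noise compatible with logarithmically many queries is $\epsilon^{\Theta(s)}$.

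## 1 Introduction

*How much must we know about a user's metric before we can elicit it?* Metric Elicitation (ME), developed in Hiranandani's thesis [1] and in [2–5], selects a performance metric by asking an oracle which of two classifiers it prefers. Each procedure in that work is built for one family of metrics, so the practitioner must choose the family first. This is much of the decision that ME was meant to make. The thesis names elicitation without an assumed functional form as a main open direction [1, Chapter 9].

Some restriction is unavoidable, since arbitrary monotone utilities require exponentially much information [6]. We restrict the *length* of the metric's description. Weighted accuracy, macro-averaged F-measures, the Jaccard coefficient, the H-mean and their weighted combinations all have short formulas. So do many metrics that nobody has named.

A second difficulty is specific to ME. Only feasible classifier statistics can be queried, and often all we know is that they contain a small sphere around the random classifier. The metric, however, will be used to choose among good classifiers, possibly on another population.

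**Motivating application: medical decision-making.** A clinician compares weak diagnostic classifiers trained on a pilot study. Later, the hospital must choose among far better classifiers. We want the pilot comparisons to settle this choice, although we never knew the form of the clinician's metric.

**Contributions.**

- We elicit every monotone $L$-Lipschitz metric of $q$ statistics that has a formula of size $s$. The procedure uses $O(s^2\log\frac{sqL}{\rho\epsilon})$ comparisons inside a sphere of radius $\rho$, and its guarantee covers every pair of points in the domain (Corollary 5.2). It needs no bound on the constants in the formula and no non-degeneracy condition.
- We prove a matching $\Omega(s^2\log\frac1\epsilon)$ lower bound for unrestricted queries (Corollary 5.4). For the families in [1], query complexity is linear in the number of unknowns. Our bound shows that this fails in general.
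- We determine the exponent of the tolerable feedback noise up to a constant factor.

All proofs are in the appendices.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\mathbb B(x,r)$ for a closed ball, and $\|f\|$ for the supremum of $|f|$ over the domain $U$.

## 2 Background

A classifier is summarized by $q$ statistics, such as its predictive rates. The metric $\phi$ is a utility on a convex body $U\subset\mathbb R^q$ containing all statistics of interest. We rescale $U$ to have diameter at most 1. As in [1, Chapter 4], we are given a sphere $\mathcal S=\mathbb B(o,\rho)\subset U$ of feasible statistics. Thus $\rho\le1/2$. Throughout, $0<\epsilon\le1\le L$.

### 2.1 Performance Metrics

**Assumption 2.1 (Monotonicity).** The metric $\phi$ is $L$-Lipschitz. There are known points $x^-,x^+\in U$ such that, for all $x\in U$ and $t\in[0,1]$,
$$\phi((1-t)x+tx^-)\le\phi(x)\le\phi((1-t)x+tx^+).$$

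In words, randomizing with the best classifier never hurts, and randomizing with the worst never helps. Neither has to be feasible. Every coordinate-wise monotone metric on a box satisfies these inequalities.

**Definition 2.2 (Formula Metric).** A *formula of size $s$* is a binary tree with at most $s$ leaves. Each leaf is a coordinate $x_i$ or a real constant, and each internal node is one of $+,-,\times,\div$. No division by zero may occur on $U$. A *formula metric* is computed by such a formula and satisfies Assumption 2.1.

Our procedure uses only the metric's local trade-offs, that is, the direction of its gradient. It therefore applies to a wider class.

**Definition 2.3 (Trade-off Family).** Let $n,D,B$ be positive integers. A *family of type $(n,D,B)$* is a set of at most $B^n$ polynomial maps $\mathbb R^n\times\mathbb R^q\to\mathbb R^q$. Each has degree at most $B$ in the unknowns $\theta\in\mathbb R^n$ and at most $D$ in $x\in\mathbb R^q$. A *field* $V$ is one of these maps with $\theta$ fixed, provided $V\not\equiv0$.

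A metric $\phi$ is *admissible with field $V$* if it satisfies Assumption 2.1, is $C^1$ on $\operatorname{int}U$, and satisfies $\nabla\phi=\lambda V$ there for some function $\lambda>0$. Its *signal* is $\mu=\|V\|\inf_{\operatorname{int}\mathcal S}\lambda$.

The function $\lambda$ is unknown and need not be algebraic.

**Example 2.4 (Macro F-measure).** Let $U$ be the set of $k$-class confusion matrices with fixed positive class priors. Consider $\sum_iw_iF_{\beta_i}$, where the weights $w_i\ge0$ and parameters $\beta_i>0$ of the classes are unknown. Each term is linear-fractional, hence monotone on segments. It equals 1 at the perfect classifier $x^+$ and 0 at any always-wrong classifier $x^-$. So the metric is monotone, and clearing denominators gives a family with $n,D,B=O(k)$.

**Example 2.5 (Metrics with roots).** On a box inside $(0,1)^q$, the weighted G-mean $\prod_ix_i^{\theta_i}$ with unknown real exponents $\theta_i>0$ has the field $V_i=\theta_i\prod_{j\ne i}x_j$.

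**Example 2.6 (Fairness).** The quadratic fair metrics of [5] can be written as $\langle a,x\rangle-F(x)$. Here $a\ge0$, and $F$ is a positive semidefinite quadratic form with $F(\mathbf 1)=0$. Suppose $2F\le T\|a\|_1$ on the unit cube for a known $T\ge1$. Before rescaling, let $U$ be the convex hull of the cube and the points $x^\pm=\pm T\mathbf 1$.

Moving toward $x^+$ improves both terms. Moving toward $x^-$ does not help, because the concave function $\langle a,x-x^-\rangle-2F(x)$ is nonnegative on $U$. So these metrics are covered, although they need not be coordinate-wise monotone.

### 2.2 Metric Elicitation: Problem Setup

We use the feedback model of [1, Chapter 2].

**Definition 2.7 (Oracle Query with Noise $\epsilon_\Omega\ge0$).** The response $\Omega(x,y)\in\{0,1\}$ equals $\mathbf 1[\phi(x)>\phi(y)]$ if $|\phi(x)-\phi(y)|>\epsilon_\Omega$. Otherwise it is arbitrary.

Comparisons cannot distinguish $\phi$ from an increasing transform of $\phi$, so we measure error through the induced ordering.

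**Definition 2.8 (Metric Elicitation).** A function $\hat\phi:U\to\mathbb R$ *$\epsilon$-elicits* $\phi$ if, for all $x,y\in U$,
$$\phi(x)>\phi(y)+\epsilon\quad\Longrightarrow\quad\hat\phi(x)>\hat\phi(y).$$

In that case, over any set of classifiers, a maximizer of $\hat\phi$ is within $\epsilon$ of optimal for $\phi$. This is a quantitative form of the *transportability* discussed in [1, Chapter 5].

## 3 Geometry of Monotone Metrics

We first show that two monotone metrics with similar trade-offs order classifiers similarly. For $x,y\in U$, define the patch $\Gamma:[0,1]^2\to U$ by
$$\Gamma(\sigma,\nu)=(1-\sigma)(1-\nu)x^-+\sigma(1-\nu)x+(1-\sigma)\nu y+\sigma\nu x^+ .$$

**Lemma 3.1 (Disagreement has area).** Let $\phi,\psi$ satisfy Assumption 2.1 and be $C^1$ on $\operatorname{int}U$. Let $x,y\in\operatorname{int}U$ satisfy $\phi(x)>\phi(y)$ and $\psi(y)>\psi(x)$. If $J$ is the Jacobian determinant of $(\phi\circ\Gamma,\psi\circ\Gamma)$, then
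$$\big(\phi(x)-\phi(y)\big)\big(\psi(y)-\psi(x)\big)\le\int_{(0,1)^2}|J| .$$

The Jacobian vanishes wherever the two gradients are parallel. To measure how far two fields are from parallel, set
$$W_{V,V'}(x,u,v)=\langle V(x),u\rangle\langle V'(x),v\rangle-\langle V(x),v\rangle\langle V'(x),u\rangle,$$
$$\kappa(V,V')=\sup_{x\in U,\ |u|,|v|\le1}\frac{|W_{V,V'}(x,u,v)|}{\|V\|\|V'\|}.$$

**Proposition 3.2 (Stability).** Let $\phi,\psi$ be admissible with fields $V,V'$, and put $\eta=\epsilon/(12L)$. Suppose
$$\kappa(V,V')\le\eta^2\left(\frac{\eta^5}{64q}\right)^{2D}.$$
Then no $x,y\in U$ satisfy both $\phi(x)>\phi(y)+\epsilon/3$ and $\psi(y)>\psi(x)+\epsilon/3$.

The fields are allowed to vanish at some points. Also, the exponent does not depend on the dimension or on the number of unknowns, which is what makes the final bound tight.

## 4 Metric Elicitation

The procedure measures one trade-off, to high precision, at each of $12n$ points of the sphere. It never solves for the unknowns, which need not be identifiable.

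> **Algorithm 1: Trade-off Elicitation**
>
> **Input:** a family of type $(n,D,B)$, the sphere $\mathcal S$, the oracle $\Omega$, the parameters $L,\epsilon$, and a step $0<h<\rho/2$.
>
> 1. Draw $m=12n$ independent uniform *probes* $(z_j,u_j,v_j)$ from $Z=\mathbb B(o,\rho/2)\times\mathbb B(0,1/2)\times\mathbb B(0,1/2)$.
> 2. For each $j$, let $w(\alpha)=u_j\cos\alpha+v_j\sin\alpha$. The label of $\alpha\in[0,\pi)$ is $\Omega(z_j+hw(\alpha),\,z_j-hw(\alpha))$, and the label of $\pi$ is opposite to that of $0$. Bisect $[0,\pi]$, keeping opposite labels at the endpoints, until the interval has length at most $h$. Set $w_j=w(\alpha)$ for either endpoint $\alpha$.
> 3. Put $\chi=4D^2h/\rho$. Let $\mathcal V$ be the set of admissible metrics that have a field $V$ with $|\langle V(z_j),w_j\rangle|\le\chi\|V\|$ for all $j$.
> 4. Write $x\succ y$ if $\psi(x)>\psi(y)+\epsilon/3$ for some $\psi\in\mathcal V$.
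>
> **Output:** $\hat\phi(x)=\operatorname{vol}\{y\in U:x\succ y\}$.

Only line 2 uses the oracle. The output is a Borda score for $\succ$. The next two lemmas show that line 3 keeps the true metric and that the probes control $\kappa$ on all of $U$.

**Lemma 4.1.** If the oracle's metric $\phi$ is admissible with signal $\mu$, and $\epsilon_\Omega\le\mu h^2$, then $\phi\in\mathcal V$.

**Lemma 4.2.** With probability at least $1-2^{-n}$ over the probes, all pairs of fields satisfy
$$\kappa(V,V')\le4\left(\frac8\rho\right)^{2D}(1200qB)^{2D+2}\max_j\frac{|W_{V,V'}(z_j,u_j,v_j)|}{\|V\|\|V'\|}.$$

## 5 Guarantees

### 5.1 Upper Bound

**Theorem 5.1.** There is an absolute constant $C$ with the following property. Run Algorithm 1 with $h=(\rho\epsilon/(qBL))^{CD}$. It poses
$$O\left(nD\log\frac{qBL}{\rho\epsilon}\right)$$
queries, all inside $\mathcal S$. With probability at least $1-2^{-n}$ over the probes, its output $\epsilon$-elicits $\phi$, simultaneously for all admissible $\phi$ and all oracles with $\epsilon_\Omega\le\mu h^2$.

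Since one good set of probes serves all metrics, it can be fixed in advance. This makes the procedure deterministic.

**Corollary 5.2 (Unknown formulas).** A deterministic procedure $\epsilon$-elicits every formula metric of size $s$ using
$$O\left(s^2\log\frac{sqL}{\rho\epsilon}\right)$$
queries inside $\mathcal S$. It tolerates noise $\epsilon_\Omega\le(\rho\epsilon/(sqL))^{C's}$, where $C'$ is an absolute constant.

Knowing the form can reduce the cost. For Example 2.4, Theorem 5.1 gives $O(k^2\log\frac{kL}{\rho\epsilon})$ queries.

### 5.2 Lower Bound

One might expect the factor $D$ to come only from extrapolating out of a small sphere. In fact it is needed even when every pair may be queried.

Let $U=[0,1]^2$ be the set of true positive and true negative rates. We omit the rescaling, which changes only constants. Fix integers $10\le n\le d$ and $\epsilon\le d^{-20}$. For $\theta\in[-1,1]^n$, $a\in[\frac14,\frac34]$ and $b\in\{-1,1\}$, define
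$$\phi_{\theta,a,b}(x)=x_2+3x_1+P_\theta(x_1)+bN_a(x_1),\tag{1}$$
$$P_\theta(t)=\frac1{n^2}\sum_{i=1}^n\theta_it^i,\qquad N_a(t)=\frac{4\epsilon}{\big(1+(t-a)^2/\epsilon\big)^d}.$$
On $[0,1]$ we have $|P_\theta'|\le1$ and $|N_a'|\le4\sqrt{d\epsilon}\le1$. So both partial derivatives of (1) lie in $[1,5]$.

**Theorem 5.3.** Suppose a randomized procedure poses at most $T$ queries, anywhere in $U$, and $\epsilon$-elicits each metric (1) with probability at least $2/3$.

1. Even for a noiseless oracle, $T>\frac1{40}\,nd\log_2\frac1\epsilon$.
2. If the procedure tolerates noise $\epsilon_\Omega=\epsilon^{d/5}$, then $T\ge\frac1{24}\epsilon^{-1/4}$.

The bump $N_a$ is too narrow to find by search, so it must be detected through its faint tail. The proof shows that a tiny change of $\theta$ imitates this tail, unless a constant fraction of the directions of $\theta$ have been measured to $\Omega(d\log\frac1\epsilon)$ bits each.

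Clearing denominators puts (1) in a family of type $(n+2,\,3d+1,\,O(d))$. Hence the product $nD$ in Theorem 5.1 is optimal in this range. Counting possible outputs cannot prove this: rounding $\theta$ and $a$ describes a valid output with only $O(n\log\frac1\epsilon)$ bits.

**Corollary 5.4.** Let $s\ge90$ and $\epsilon\le s^{-20}$. Eliciting the $6$-Lipschitz formula metrics of size $s$ on $[0,1]^2$ requires $\frac1{4000}s^2\log_2\frac1\epsilon$ queries. With noise $\epsilon_\Omega=\epsilon^{s/50}$, it requires $\frac1{24}\epsilon^{-1/4}$ queries.

In this range, suppose the feasible set contains a sphere of radius $\epsilon^{O(1)}$. Corollaries 5.2 and 5.4 then give query complexity $\Theta(s^2\log\frac1\epsilon)$ and noise tolerance $\epsilon^{\Theta(s)}$. In particular, restricting the queries to feasible classifiers costs only a constant factor.

## 6 Extensions

**Polynomial metrics.** Restrict $\mathcal V$ to polynomials $\psi$ with field $V=\nabla\psi$. Then $\|V\|\le L$, so $|J|\le L^2\kappa$ everywhere, and the proof of Proposition 3.2 needs only $\kappa\le\eta^2$. The query bound becomes $O(nD\log\frac{qB}\rho+n\log\frac L\epsilon)$. So, as $\epsilon\to0$, division-free formulas cost $O(s\log\frac1\epsilon)$ queries. The second factor of $s$ is due to division.

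**Random errors.** Suppose each response is also flipped independently with probability at most a fixed $p<1/2$. Majority votes preserve Theorem 5.1 with high probability, at the cost of a factor logarithmic in the number of queries.

**Limits of local elicitation.** Suppose $\mathcal S$ lies in $\{x_1<c\}$ and $U$ extends past $c$. The metrics $x_1$ and $-(x_1-c)^2$ give the same responses on $\mathcal S$ but disagree elsewhere, so monotonicity cannot be dropped. The same is true of $x_1+x_2$ and $\min(x_1,c)+x_2$. So formulas cannot be allowed minima or absolute values.

## 7 Related Work

The closest work is the thesis [1] and the papers it collects. They treat linear and linear-fractional metrics [2, 3], piecewise linear fair metrics [4] and quadratic metrics [5], and they sketch a recursion for polynomials. We take from them the feasible sphere, the noise model, and the idea of measuring local slopes by binary search. They then solve for the parameters using formulas specific to each family. Proposition 3.2 replaces that step.

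In preference elicitation, query-efficient methods are known for linear utilities [6, 7], and polyhedral methods also handle univariate nonlinear utilities [8]. Chambers, Echenique and Lambert [9] give conditions under which preferences are recovered as the data grow. VC bounds for parametrized formulas [10] control the average error under the distribution of the training comparisons. They do not control the error on pairs outside its support.

Several of our tools have precedents. Lemma 4.2 constructs a robust hitting set in the sense of Forbes and Shpilka [11], who build on Heintz and Schnorr [12] and also use polynomial anti-concentration. We obtain size $O(n)$ with the large ghost sample used for $\varepsilon$-nets in [13]. Lemma 3.1 is a degree-and-area argument of the kind used to bound Poisson brackets on surfaces [14]. The lower bound uses John's ellipsoid and Hermite's contour formula for division with remainder. To our knowledge, the local-to-global guarantee and the unknowns-times-degree lower bound are new.

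## 8 Discussion, Limitations, and Future Work

A short monotone metric can be elicited without knowing its form, using only a small sphere of classifiers, and we have determined how many comparisons this takes.

Our results concern queries only. We do not claim that the offline steps of Algorithm 1 run in polynomial time. The procedure also needs upper bounds on $s$ and $L$. Its noise tolerance is exponentially small in the degree, and Theorem 5.3 shows that this is inherent. Less precise oracles therefore require a narrower class, many more queries, or a weaker guarantee. Finally, our lower bound assumes $n\le d$ and polynomially small $\epsilon$. We leave the other regimes open.

## Appendix A: Proofs of Section 3

We use the inequality of Brudnyi and Ganzburg [15]. Let $K\subset\mathbb R^N$ be a convex body, let $E\subset K$ have relative volume at least $\gamma>0$, and let $f$ be a polynomial of degree at most $d$. Then
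$$\sup_K|f|\le(4N/\gamma)^d\sup_E|f|.$$
Applying this to sublevel sets gives, for $p$ uniform in $K$,
$$\Pr\Big[|f(p)|<\big(\tfrac{\gamma}{4N}\big)^d\sup_K|f|\Big]\le\gamma.\tag{2}$$

Now let $p_0\in U$, $0<t\le1$ and $U'=(1-t)p_0+tU$. The set $U'$ contains the initial $t$-fraction of every segment from $p_0$ to a point of $U$. The case $N=1$ therefore gives
$$\|f\|\le(4/t)^d\sup_{U'}|f|.\tag{3}$$
Combining (3) with (2) on $U'$ gives, for $p$ uniform in $U$,
$$\Pr\Big[|f((1-t)p_0+tp)|<\big(\tfrac{t\gamma}{16q}\big)^d\|f\|\Big]\le\gamma.\tag{4}$$
This also holds for vector-valued $f$: apply it to $\langle e,f\rangle$ for a unit vector $e$ with $\|\langle e,f\rangle\|=\|f\|$.

**Proof of Lemma 3.1.** Take any $a\in(\phi(y),\phi(x))$ and $b\in(\psi(x),\psi(y))$. Assumption 2.1 gives the following on the four edges of the square.

| Edge | Image under $\Gamma$ | Inequality |
|---|---|---|
| $\sigma=0$ | $[x^-,y]$ | $\phi\le\phi(y)<a$ |
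| $\sigma=1$ | $[x,x^+]$ | $\phi\ge\phi(x)>a$ |
| $\nu=0$ | $[x^-,x]$ | $\psi\le\psi(x)<b$ |
| $\nu=1$ | $[y,x^+]$ | $\psi\ge\psi(y)>b$ |

By the Poincaré–Miranda theorem, the map $(\phi\circ\Gamma,\psi\circ\Gamma)$ takes the value $(a,b)$. It does so in the open square, since the inequalities are strict. So the image of the open square contains the whole rectangle of such pairs $(a,b)$.

The patch $\Gamma$ sends the open square into $\operatorname{int}U$, so the map is $C^1$ there. By the area formula, its image has area at most $\int|J|$. ∎

**Proof of Proposition 3.2.** Suppose such $x,y$ exist. Draw $p$ uniformly from $\operatorname{int}U$, and replace $x,y$ by $(1-\eta)x+\eta p$ and $(1-\eta)y+\eta p$. Each point moves by at most $\eta$, so both gaps still exceed $\epsilon/3-2L\eta=2L\eta$. For the patch $\Gamma$ through the new points, Lemma 3.1 gives
$$\int|J|>4L^2\eta^2\quad\text{for every }p.\tag{5}$$

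The partial derivatives $\Gamma_\sigma,\Gamma_\nu$ have norm at most 1. Hence $|J|\le L^2$ everywhere.

Put $\gamma=\eta^2/2$, and fix $(\sigma,\nu)$ in the open square with $\gamma\le\sigma\le1-\gamma$. Then $\Gamma(\sigma,\nu)=(1-t)p_0+tp$, where $p_0\in U$ does not depend on $p$ and
$$t=\eta\big(\sigma(1-\nu)+(1-\sigma)\nu\big)\ge\eta\gamma .$$
By (4), with probability at least $1-2\gamma$, both $|V(\Gamma)|/\|V\|$ and $|V'(\Gamma)|/\|V'\|$ are at least $(\eta^5/(64q))^D$.

Write $\nabla\phi=\lambda V$ and $\nabla\psi=\lambda'V'$, so that $\lambda|V|\le L$ and $\lambda'|V'|\le L$. On the event above,
$$|J|=\lambda\lambda'\,|W_{V,V'}(\Gamma,\Gamma_\sigma,\Gamma_\nu)|\le L^2\Big(\frac{64q}{\eta^5}\Big)^{2D}\kappa(V,V')\le L^2\eta^2 .$$
The excluded values of $\sigma$ have measure $2\gamma$. Therefore
$$\mathbb E\int|J|\le L^2\eta^2+4\gamma L^2=3L^2\eta^2,$$
which contradicts (5). ∎

## Appendix B: Proofs of Section 4

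**Proof of Lemma 4.1.** Let $\nabla\phi=\lambda V$, and fix a probe with base point $z$. Note that $|w(\alpha)|\le1$ and $|w'(\alpha)|\le1$.

If $\alpha$ has label 1, then $\phi(z+hw)-\phi(z-hw)\ge-\epsilon_\Omega$ for $w=w(\alpha)$. This includes the case $\alpha=\pi$, because $w(\pi)=-w(0)$. By the mean value theorem, some $t\in[-h,h]$ satisfies
$$\langle V(z+tw),w\rangle\ge-\frac{\epsilon_\Omega}{2h\lambda(z+tw)}\ge-h\|V\|.$$
The left side is a polynomial in $t$ of degree at most $D$, bounded by $\|V\|$ on $[-\rho/2,\rho/2]$. By Markov's inequality for polynomials, its derivative there is at most $2D^2\|V\|/\rho$ in absolute value. Thus
$$\langle V(z),w(\alpha)\rangle\ge-A,\qquad\text{where }A=(1+2D^2/\rho)\,h\|V\|.$$
Symmetrically, label 0 implies $\langle V(z),w(\alpha)\rangle\le A$.

At the two final endpoints the labels are opposite, and these inner products differ by at most $h\|V\|$. So both have absolute value at most $A+h\|V\|\le\chi\|V\|$. ∎

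**Proof of Lemma 4.2.** We use Warren's theorem in the form given in [10]: $M\ge k$ real polynomials of degree at most $\Delta$ in $k$ variables realize at most $(8e\Delta M/k)^k$ sign patterns in $\{-,0,+\}^M$.

Put $\gamma=1/(100B)$. Call a set of the form $\{\xi\in Z:|W_{V,V'}(\xi)|<t\}$, with $t>0$, a *range*. Let $\mathcal E$ be the event that some range of probability at most $\gamma$ contains all $m$ probes.

Draw $N=m/\gamma$ further independent points of $Z$. A fixed range of probability at most $\gamma$ contains at most $2m$ of them with probability at least $1/2$. Hence $\Pr[\mathcal E]\le2\Pr[\mathcal E']$, where $\mathcal E'$ is the event that some range contains all the probes and at most $3m$ of the $m+N$ points in total.

Condition on the unordered set of $m+N$ points. There are at most $B^{2n}$ pairs of maps. For each pair, membership of a point $\xi$ in a range is decided by the sign of $W(\xi)^2-t^2$. This is a polynomial of degree at most $4B$ in the $2n+1$ variables $(\theta,\theta',t)$. Since $(m+N)/(2n+1)\le606B$, the ranges cut out at most $B^{2n}(6\cdot10^4B^2)^{3n}$ subsets of the points.

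The probes form a uniformly random $m$-subset of the points. A fixed subset of size at most $3m$ contains them with probability at most $(3\gamma)^m$. Therefore
$$\Pr[\mathcal E]\le2B^{2n}(6\cdot10^4B^2)^{3n}\Big(\frac3{100B}\Big)^{12n}\le2^{-n}.$$

Suppose $\mathcal E$ does not occur. Each $W=W_{V,V'}$ is a polynomial of degree at most $2D+2$ on the convex body $Z\subset\mathbb R^{3q}$. By (2),
$$\sup_Z|W|\le(1200qB)^{2D+2}\max_j|W(z_j,u_j,v_j)|.$$
The ball $\mathbb B(o,\rho/2)$ contains $(1-\rho/2)o+(\rho/2)U$, and $W$ has degree at most $2D$ in its first argument. By (3), extending that argument to $U$ costs a factor $(8/\rho)^{2D}$. Extending $u,v$ to the unit ball costs a factor 4. ∎

## Appendix C: Proofs of Section 5

### C.1 Upper Bound

**Proof of Theorem 5.1.** The algorithm poses at most $12n(1+\lceil\log_2(\pi/h)\rceil)$ queries, which is the stated bound.

Assume the event of Lemma 4.2, and let $V,V'$ pass the test in line 3. The function $W_{V,V'}$ is bilinear and alternating in $(u,v)$. So its value at probe $j$ is unchanged when $(u_j,v_j)$ is replaced by $(w(\alpha),w'(\alpha))$, where $w(\alpha)=w_j$. That value is therefore at most $2\chi\|V\|\|V'\|$ in absolute value.

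Put $X=qBL/(\rho\epsilon)\ge2$. Lemma 4.2 now gives $\kappa(V,V')\le hX^{O(D)}$. The threshold in Proposition 3.2 is at least $X^{-O(D)}$. Hence, for a large enough absolute constant $C$, we have $h<\rho/2$ and the proposition applies to any two members of $\mathcal V$. It follows that $x\succ y$ and $y\succ x$ never both hold.

By Lemma 4.1, $\phi\in\mathcal V$. Let $\phi(x)>\phi(y)+\epsilon$. Every $z$ with $\phi(z)<\phi(x)-\epsilon/3$ satisfies $x\succ z$. If $y\succ z$, then $z\not\succ y$, so $\phi(z)\le\phi(y)+\epsilon/3$. The sets defining $\hat\phi$ are relatively open, hence measurable, and
$$\hat\phi(x)-\hat\phi(y)\ge\operatorname{vol}\{z\in U:\phi(y)+\epsilon/3<\phi(z)<\phi(x)-\epsilon/3\}.$$
The set on the right is nonempty and relatively open in a convex body, so it has positive volume. ∎

**Proof of Corollary 5.2.** There are at most $(16(q+1))^s$ labeled trees once the constants are treated as unknowns. Combining fractions recursively writes each tree as $P/Q$. Here $P$ and $Q$ have total degree at most $s$ in $(\theta,x)$, and $Q\ne0$ wherever the formula is defined. Thus $\nabla\phi=Q^{-2}V$ with $V=Q\nabla P-P\nabla Q$. Every nonconstant formula metric is therefore admissible for a single family of type $(s,2s,32qs)$.

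It remains to bound the signal $\mu\ge\|V\|/\|Q\|^2$. We may assume that $\phi(x)-\phi(y)>\epsilon$ for some $x,y$, since otherwise every output is correct. With $\eta=\epsilon/(12L)$ and $p\in\operatorname{int}U$, consider the segment
$$t\mapsto(1-\eta)((1-t)y+tx)+\eta p,\qquad t\in[0,1].$$
Along it $\phi$ increases by more than $5\epsilon/6$. So $|\nabla\phi|\ge\epsilon/3$ on a set of $t$ of measure at least $\epsilon/(2L)=6\eta$.

By (4) and Fubini's theorem, for some $p$ we have $|Q|\ge(\eta^2/(16q))^s\|Q\|$ outside a set of $t$ of measure at most $\eta$. Evaluating $V=Q^2\nabla\phi$ at a point where both bounds hold gives
$$\mu\ge\frac\epsilon3\Big(\frac{\eta^2}{16q}\Big)^{2s}.$$
Now apply Theorem 5.1 with a fixed good set of probes. ∎

### C.2 Lower Bound

Put
$$\tau=\epsilon^{1/4},\qquad r=\epsilon^{d/10},\qquad\delta=\epsilon^{d/5},\qquad\zeta=\frac1{20n}.$$
Since $10\le n\le d$ and $\epsilon\le d^{-20}$, we have
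$$(8\tau)^d\le\delta,\qquad 3n^2\delta/r\le\zeta,\qquad n\delta<\epsilon.\tag{6}$$
For complex $z$ with $|z-a|\ge\tau$, we have $|1+(z-a)^2/\epsilon|\ge1/(2\tau^2)$. Hence
$$|N_a(z)|\le\tau(2\tau^2)^d\le\delta.\tag{7}$$

We first divide the bump by a polynomial whose roots are far from it.

**Lemma C.1.** Let $G$ be a real polynomial of degree less than $n$ whose coefficient vector has norm 1. Suppose all its complex roots are at distance at least $2\tau$ from $a$. Then, on the set $\{t\in\mathbb R:|t-a|\ge2\tau\}$,
$$N_a=R+GH,$$
where $R$ is a real polynomial of degree less than $n$ with coefficients at most $\delta$ in absolute value, and
$$|H(t)|\le\delta,\qquad|H(t)-H(t')|\le\delta|t-t'|.$$

*Proof.* Write $G(z)=c\prod_i(z-z_i)$. Expanding the product and using the normalization gives $|c|\prod_i\max(1,|z_i|)\ge2^{-n}$.

On the circle $|z-a|=\tau$ we have $|z|\le1$ and $|z-z_i|\ge\tau$. Hence $|z-z_i|\ge(\tau/2)\max(1,|z_i|)$, and so $|G(z)|\ge(\tau/4)^n$. By (6) and (7), $|N_a/G|\le\tau(8\tau)^d\le\tau\delta$ on the circle.

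Integrating counterclockwise over this circle, define
$$H(t)=\frac1{2\pi i}\oint\frac{N_a(z)}{G(z)}\frac{dz}{t-z},\qquad R(t)=\frac1{2\pi i}\oint\frac{N_a(z)}{G(z)}\,\frac{G(z)-G(t)}{t-z}\,dz .$$
Both are real for real $t$, by conjugation symmetry. The poles $a\pm i\sqrt\epsilon$ of $N_a$ lie inside the circle, and $N_a$ vanishes at infinity. So Cauchy's formula gives $R+GH=N_a$ outside the circle.

The bounds on $H$ follow from $|t-z|\ge\tau$ and $|t'-z|\ge\tau$. Finally, $(G(z)-G(t))/(t-z)$ is a polynomial in $t$ of degree less than $n$, with coefficients at most $\sqrt n$ in absolute value when $|z|\le1$. So the coefficients of $R$ are at most $\tau^2\delta\sqrt n\le\delta$ in absolute value. ∎

**Proof of Theorem 5.3, part 1.** Draw $\theta,a,b$ independently and uniformly. It suffices to show that every deterministic procedure with $T\le\frac1{40}nd\log_2\frac1\epsilon$ fails with probability greater than $1/3$.

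*Step 1: Run the procedure without the bump.* Let $\phi_\theta=x_2+3x_1+P_\theta(x_1)$. Each comparison tests an affine inequality in $\theta$. So the transcripts partition $[-1,1]^n$ into at most $2^T$ convex cells. Call a cell *large* if its relative volume is at least $2^{-T}/20$. The large cells have total relative volume at least $19/20$. Fix a large cell $K$.

*Step 2: The cell has few thin directions.* By John's theorem, there are a point $g$ and a centered ellipsoid $E$ with $g+E\subset\overline K\subset g+nE$. The semi-axes of $E$ are at most $\sqrt n$, and their product is at least $n^{-n}2^{-T}/20$. If $j$ of them are shorter than $r$, then
$$j\cdot\frac d{10}\log_2\frac1\epsilon\le T+\frac32n\log_2n+\log_220\le\Big(\frac1{40}+\frac1{100}\Big)nd\log_2\frac1\epsilon .$$
So $2j<n$. Let $Y\subset\mathbb R^n$ be the span of the remaining axes. Every vector in $Y$ of length at most $r$ belongs to $E$.

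*Step 3: Find a polynomial that the queries measure poorly.* For a polynomial $f$ of degree at most $n$, define $[f]\in\mathbb R^n$ by $P_{[f]}=f-f(0)$. Write $G_1(t)=tG(t)$. The conditions $[G],[G_1]\in Y$ are $2j<n$ linear equations on the $n$-dimensional space of polynomials $G$ of degree less than $n$. Choose a solution whose coefficient vector has norm 1. Then $|[G]|\le n^2$ and $|[G_1]|\le n^2$.

Consider any query in the transcript of $K$, and let $t,t'$ be the first coordinates of its two points. Put
$$\ell(f)=f(t)-f(t'),\qquad\omega=\max_{e\in E}\ell(P_e).$$
By Step 2, $|\ell(G)|$ and $|\ell(G_1)|$ are at most $n^2\omega/r$. Since $(t-t')G(t)=\ell(G_1)-t'\ell(G)$, we obtain
$$|\ell(G)|\le n^2\omega/r,\qquad|t-t'|\,|G(t)|\le2n^2\omega/r.\tag{8}$$

*Step 4: Imitate the bump by a polynomial.* Call $a$ *good for $K$* if it is at distance at least $2\tau$ from every root of $G$ and from every first coordinate in the transcript. These points depend only on $K$. So $a$ fails to be good with probability at most
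$$8\tau(2T+n)\le\tfrac12\epsilon^{3/20}\log_2\tfrac1\epsilon\le\tfrac1{20}.$$

For good $a$, take $R$ and $H$ from Lemma C.1. By (8) and (6), every query in the transcript satisfies
$$|\ell(N_a-R)|=\big|G(t)\big(H(t)-H(t')\big)+H(t')\ell(G)\big|\le\frac{3n^2\delta\omega}r\le\zeta\omega.\tag{9}$$

*Step 5: Both signs of the bump produce this transcript.* Let
$$K^\circ=\big((1-\zeta)\operatorname{int}K+\zeta g\big)\cap[-1+\zeta,1-\zeta]^n,$$
and fix $\theta\in K^\circ$. The coordinates of $[R]$ are at most $n^2\delta\le\zeta$ in absolute value. So, for $b=\pm1$, the metric
$$\psi_b=\phi_{\theta-b[R],\,a,\,b}$$
belongs to the family (1). For each query $(x,y)$ in the transcript,
$$\psi_b(x)-\psi_b(y)=\phi_\theta(x)-\phi_\theta(y)+b\,\ell(N_a-R).\tag{10}$$

If $t=t'$, the last term vanishes. Otherwise, $\phi_\theta(x)-\phi_\theta(y)$ is a nonconstant affine function of $\theta$, so it has a fixed strict sign on $\operatorname{int}K$. By convexity, $\theta+\zeta E\subset\operatorname{int}K$. Therefore $|\phi_\theta(x)-\phi_\theta(y)|>\zeta\omega$, and by (9) the sign of (10) is unchanged.

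By induction on the queries, both $\psi_{+1}$ and $\psi_{-1}$ produce the transcript of $K$. They therefore receive the same output.

*Step 6: That output is wrong for one of the signs.* Let $x=(a,\frac12)$ and $y=(a+\sqrt\epsilon,y_2)$, with $y_2$ chosen so that $\phi_\theta(x)=\phi_\theta(y)$. Then $|y_2-\frac12|\le4\sqrt\epsilon$, so $y\in U$. We have
$$N_a(a)-N_a(a+\sqrt\epsilon)\ge2\epsilon,\qquad|R(a)-R(a+\sqrt\epsilon)|\le n\delta<\epsilon .$$
Hence $\psi_{+1}(x)>\psi_{+1}(y)+\epsilon$ and $\psi_{-1}(y)>\psi_{-1}(x)+\epsilon$. No output $\epsilon$-elicits both metrics.

*Step 7: Sum over the cells.* Since $(1-\zeta)^n\ge19/20$, shrinking the cells and shrinking the cube each lose relative volume at most $1/20$. So the sets $K^\circ$ of the large cells have total relative volume at least $17/20$.

Fix $K$ and a good $a$. The maps $\theta\mapsto\theta\mp[R]$ preserve volume. By Step 6, the failing instances with the transcript of $K$ have conditional probability, given $a$, at least half the relative volume of $K^\circ$. Different cells have different transcripts, so these events are disjoint. Averaging over $a$, the failure probability is at least
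$$\frac12\cdot\frac{19}{20}\cdot\frac{17}{20}>\frac13 .\qquad∎$$

**Proof of Theorem 5.3, part 2.** Fix $\theta=0$, draw $a,b$ uniformly, and fix the procedure's randomness. Whenever both first coordinates of a query are at distance at least $\tau$ from $a$, let the oracle respond as if there were no bump. This is permitted, because $0\le N_a\le\delta$ there by (7).

With probability at least $1-8T\tau$, the procedure then sees the bump-free transcript under both signs $b$. As in Step 6 with $R=0$, its output is wrong for one of them. Thus $(1-8T\tau)/2\le1/3$, which gives $T\ge1/(24\tau)$. ∎

**Proof of Corollary 5.4.** By Horner's rule, the metric (1) has a formula with at most $2n+6d+2$ leaves. It is $6$-Lipschitz and coordinate-wise increasing. Apply Theorem 5.3 with $n=d=\lfloor s/9\rfloor\ge\max(10,s/10)$. ∎

## References

1. G. Hiranandani. *Classification Performance Metric Elicitation and its Applications.* PhD thesis, University of Illinois at Urbana-Champaign, 2021. arXiv:2208.09142.
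2. G. Hiranandani, S. Boodaghians, R. Mehta, O. Koyejo. Performance metric elicitation from pairwise classifier comparisons. AISTATS, 2019.
3. G. Hiranandani, S. Boodaghians, R. Mehta, O. Koyejo. Multiclass performance metric elicitation. NeurIPS, 2019.
4. G. Hiranandani, H. Narasimhan, O. Koyejo. Fair performance metric elicitation. NeurIPS, 2020.
5. G. Hiranandani, J. Mathur, H. Narasimhan, O. Koyejo. Quadratic metric elicitation for fairness and beyond. UAI, 2022. arXiv:2011.01516.
6. I. Zilberstein, I. Anagnostides, Z. W. Sollie, A. Kilic, T. Sandholm. Preference elicitation for policy optimization and application to aligning heart transplantation with human values. arXiv:2608.28620, 2026.
7. L. Ge, B. Juba, Y. Vorobeychik. Learning linear utility functions from pairwise comparison queries. arXiv:2405.02612, 2024.
8. J. Wei, J. Liu, H. Xu. Coordinate-wise polyhedral method for eliciting multivariate linear utility and univariate nonlinear utility functions. arXiv:2606.13418, 2026.
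9. C. P. Chambers, F. Echenique, N. S. Lambert. Recovering preferences from finite data. *Econometrica* 89, 2021.
10. P. W. Goldberg, M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18, 1995.
11. M. A. Forbes, A. Shpilka. A PSPACE construction of a hitting set for the closure of small algebraic circuits. STOC, 2018. arXiv:1712.09967.
12. J. Heintz, C.-P. Schnorr. Testing polynomials which are easy to compute. STOC, 1980.
13. J. Komlós, J. Pach, G. Woeginger. Almost tight bounds for ε-nets. *Discrete & Computational Geometry* 7, 1992.
14. L. Buhovsky, M. Entov, L. Polterovich. Poisson brackets and symplectic invariants. *Selecta Mathematica* 18, 2012.
15. Yu. A. Brudnyi, M. I. Ganzburg. On an extremal problem for polynomials in n variables. *Mathematics of the USSR-Izvestiya* 7, 1973.
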